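\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cov}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\Up}{U^\diamond}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pair}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Gaussian random fields on weak* completions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Korolev, Latz and Sch\"onlieb states that, in the dual of a separable Banach space, a Gaussian series with summable variances defines an element of the weak* completion with probability one. We give a short proof that the series converges almost surely in this completion. It consists of squaring Lindley's recursion for a scalar maximum and taking one expectation. It uses no stopping time and no convergence theorem for random series or martingales. The method also covers every bounded covariance operator, including that of white noise. Combined with dyadic chaining, it gives the H\"older regularity of samples from exponential kernels on a cube.
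\end{abstract}

\section{Introduction}
A standard way to build a random function is to multiply fixed functions by independent Gaussian variables and add them up. In a Hilbert space, this works whenever the squared norms of the functions are summable. In a general Banach space it may fail. Korolev, Latz and Sch\"onlieb~\cite{KLS} proposed to deal with dual spaces, such as spaces of measures or of H\"older functions, by summing the series in a weaker norm. The purpose of this note is to prove their existence theorem from first principles in a few lines.

\paragraph{Background.}
Let $U$ be the dual of a separable real Banach space $\Up$. Fix a sequence $(\eta_j)_{j\geq1}$ in the unit ball of $\Up$ that separates the points of $U$, for instance a dense sequence in the unit sphere. Fix also weights $\beta_j>0$ with $\sum_j\beta_j=1$. The \emph{weak* completion} $U_*$ is the completion of $U$ in the norm
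\begin{equation}\label{eq:norm}
\norm{u}_*:=\sum_{j=1}^\infty\beta_j\,|\pair{\eta_j,u}|.
\end{equation}
Given numbers $\lambda_i\geq0$, vectors $\phi_i\in U$ with $\norm{\phi_i}\leq1$, and independent standard Gaussian variables $\xi_i$, put
\begin{equation}\label{eq:sums}
\theta_k:=\sum_{i=1}^k\lambda_i^{1/2}\xi_i\phi_i,\qquad k\geq0.
\end{equation}
The main theorem of~\cite{KLS}, Theorem~3.3 there, says that if $\sum_i\lambda_i<\infty$, then the infinite sum belongs to $U_*$ with probability one. We prove it in the strong sense that the whole sequence $(\theta_k)$ converges in $U_*$ almost surely. For $U=\R$ this is the Gaussian case of Kolmogorov's theorem on series with summable variances~\cite[Thm.~22.6]{Bil}. That theorem thus contains part of the difficulty, and we do not use it.

\paragraph{Selected previous work.}
The argument in~\cite{KLS} applies Kolmogorov's theorem to each pairing with $\eta_j$ and then averages over $j$. As written, it leaves two steps open. Finiteness of every term in~\eqref{eq:norm} does not imply finiteness of the sum, and a finite sum does not by itself supply a Cauchy sequence in $U$.

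Classical theory offers two complete proofs. One shows convergence in mean and then invokes the It\^o--Nisio theorem~\cite{IN} to obtain almost sure convergence. The other, which is the shortest self-contained one known to us, bounds~\eqref{eq:norm} by the Hilbert norm $(\sum_j\beta_j\pair{\eta_j,u}^2)^{1/2}$. It then proves Kolmogorov's maximal inequality in Hilbert space by stopping the sums when they first leave a ball, and deduces the Cauchy property from the resulting tail probabilities. For the general theory, see Vakhania's description of Gaussian measures on $\ell^p$~\cite{Vak}, the monograph~\cite{VTC}, and the recent work of Karvonen and S{\o}rensen~\cite{KS}.

The scalar estimate that we use instead is not new. The recursion behind it is Lindley's~\cite{Lin}, and Kingman~\cite{Kin} squared it to bound waiting times. Newman and Wright~\cite{NW} and Matu{\l}a~\cite{Mat} used inductions of this kind to prove maximal inequalities for dependent variables, and Matu{\l}a applied his to scalar series; see also Zhang~\cite{Zha}. Our observation is that this one-sided scalar estimate already gives the theorem in $U_*$. Since it bounds a moment rather than a probability, it can be summed against the weights $\beta_j$. The auxiliary Hilbert norm, the vector-valued maximal inequality and the stopping argument all drop out.

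\paragraph{Our contributions.}
\begin{itemize}[noitemsep]
\item We prove~\cite[Thm.~3.3]{KLS}, with a bound on the truncation error. The entire argument is Lemma~\ref{lem:max} and the proof of Theorem~\ref{thm:main}. It needs only independence, the Cauchy--Schwarz inequality and monotone convergence.
\item We show that the same proof gives a Gaussian field in $U_*$ for every bounded, symmetric, positive semidefinite operator $\Up\to U$. The basis, the approximation property and the tensor products in~\cite{KLS} are not needed.
\item Using higher powers of the recursion, we recover the statement of~\cite{KLS} that the kernel $\exp(-\norm{x-x'}^{2\alpha}/2)$ on $[0,1]^n$ has $\gamma$-H\"older samples for $0<\gamma<\alpha<1$.
\end{itemize}
These statements also follow from the classical theory; what we offer is the shorter route.

\paragraph{Structure of the paper.}
Section~\ref{sec:line} contains the scalar estimate, and Section~\ref{sec:dual} the theorem and its extension. Section~\ref{sec:spaces} treats white noise and H\"older functions. Section~\ref{sec:outlook} comments on the scope of the theorem.

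\paragraph{Notation.}
The pairing of $\Up$ with $U$ is $\pair{\cdot,\cdot}$, and empty sums are zero. An operator $\cov\colon\Up\to U$ is called symmetric, or positive semidefinite, if the bilinear form $\pair{\eta',\cov\eta}$ is. On $\R^n$ we write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the maximum norm.

\section{Random series on the real line}\label{sec:line}
We estimate the largest partial sum, without absolute values.

\begin{lemma}[cf.~\cite{NW,Mat}]\label{lem:max}
Let $Z_1,Z_2,\dots$ be independent, centred, square-integrable random variables and let $M:=\sup_{k\geq0}(Z_1+\dots+Z_k)\in[0,\infty]$. Then $\E M^2\leq\sum_i\E Z_i^2$.
\end{lemma}
\begin{proof}
Let $M_N:=\max_{0\leq k\leq N}(Z_1+\dots+Z_k)$, and let $M'$ be the corresponding maximum for the $N-1$ variables $Z_2,\dots,Z_N$. Then
\begin{equation}\label{eq:lindley}
M_N=\max\{0,\,Z_1+M'\}.
\end{equation}
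Since $Z_1$ is centred and independent of $M'$,
\[
\E M_N^2\leq\E(Z_1+M')^2=\E Z_1^2+\E(M')^2.
\]
Induction from $M_0=0$ gives $\E M_N^2\leq\sum_{i\leq N}\E Z_i^2$. Finally, $M_N^2$ increases to $M^2$.
\end{proof}

\section{Gaussian random fields on dual Banach spaces}\label{sec:dual}

\subsection{General theory}
We keep the setting of~\eqref{eq:norm} and~\eqref{eq:sums}. For $\eta\in\Up$ and $m\geq0$, define
\begin{equation}\label{eq:h}
h_m(\eta):=\sup_{k\geq m}\pair{\eta,\theta_k-\theta_m},\qquad
\sigma_m(\eta):=\Big(\sum_{i>m}\lambda_i\pair{\eta,\phi_i}^2\Big)^{1/2}.
\end{equation}
Thus $h_m(\eta)\geq0$ measures how far the sums ever advance in the direction $\eta$ after step $m$.

\begin{theorem}\label{thm:main}
If $\sum_i\lambda_i<\infty$, then with probability one $\theta_k$ converges in $U_*$ to a limit $\theta\in U_*$. Moreover, for every $m\geq0$,
\[
\E\sup_{k\geq m}\norm{\theta-\theta_k}_*\leq2\Big(\sum_{i>m}\lambda_i\Big)^{1/2}.
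\]
\end{theorem}
\begin{proof}
The numbers $\pair{\eta,\theta_k-\theta_m}$, $k\geq m$, all lie between $-h_m(-\eta)$ and $h_m(\eta)$. Hence
\begin{equation}\label{eq:cauchy}
\sup_{k,l\geq m}\norm{\theta_k-\theta_l}_*\leq D_m:=\sum_j\beta_j\big(h_m(\eta_j)+h_m(-\eta_j)\big).
\end{equation}
Lemma~\ref{lem:max}, applied to $\lambda_i^{1/2}\xi_i\pair{\eta,\phi_i}$, $i>m$, and the Cauchy--Schwarz inequality give $\E h_m(\eta)\leq\sigma_m(\eta)$. Therefore
\begin{equation}\label{eq:mean}
\E D_m\leq2\sum_j\beta_j\sigma_m(\eta_j)\leq2\Big(\sum_{i>m}\lambda_i\Big)^{1/2}\longrightarrow0.
\end{equation}
So $\inf_mD_m$ has expectation zero and vanishes almost surely. By~\eqref{eq:cauchy}, $(\theta_k)$ is almost surely a Cauchy sequence. Letting $l\to\infty$ in~\eqref{eq:cauchy} gives the error bound.
\end{proof}

This completes the proof of the main theorem. We next check that the limit has the pairings and the covariance described in~\cite[Props.~3.2 and~3.5]{KLS}. The covariance operator $\cov\colon\Up\to U$ is given by
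\begin{equation}\label{eq:cov}
\pair{\eta',\cov\eta}=\sum_i\lambda_i\pair{\eta,\phi_i}\pair{\eta',\phi_i},\qquad\eta,\eta'\in\Up.
\end{equation}

\begin{proposition}\label{prop:law}
Let $\sum_i\lambda_i<\infty$. For each $\eta\in\Up$, the limit $\Theta(\eta):=\lim_k\pair{\eta,\theta_k}$ exists almost surely. These limits are jointly Gaussian and centred, with $\E\,\Theta(\eta)\Theta(\eta')=\pair{\eta',\cov\eta}$. The limit $\theta$ is a centred Gaussian random element of $U_*$. Each $\eta_j$ extends continuously to $U_*$, and $\pair{\eta_j,\theta}=\Theta(\eta_j)$ almost surely.
\end{proposition}
\begin{proof}
Since $\E(h_m(\eta)+h_m(-\eta))\leq2\sigma_m(\eta)\to0$, the sequence $\pair{\eta,\theta_k}$ is almost surely Cauchy, as above. Any finitely many linear functionals of $\theta_k$ form a centred Gaussian vector. By characteristic functions, an almost sure limit of such vectors is centred Gaussian, with the limiting covariance. This applies both to elements of $\Up$, where it gives~\eqref{eq:cov}, and to continuous functionals on $U_*$. The limit $\theta$ is measurable, being an almost sure limit of measurable maps into the separable closed span of the $\phi_i$ in $U_*$. The last assertion follows from $|\pair{\eta_j,u}|\leq\beta_j^{-1}\norm{u}_*$.
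\end{proof}

\subsection{Finding the decomposition}
Summability of the $\lambda_i$ entered the proof of Theorem~\ref{thm:main} only to make the middle term of~\eqref{eq:mean} tend to zero. We may therefore start from any bounded covariance and decompose it by the usual factorisation through a Hilbert space~\cite[Ch.~III]{VTC}.

\begin{proposition}\label{prop:bounded}
Every bounded, symmetric, positive semidefinite operator $\cov\colon\Up\to U$ has a representation~\eqref{eq:cov} with $\norm{\phi_i}\leq1$ and with $\lambda_i\geq0$ not necessarily summable. For every such representation, $\theta_k$ converges in $U_*$ almost surely and the conclusions of Proposition~\ref{prop:law} hold.
\end{proposition}
\begin{proof}
Equip $\Up$ with the form $\pair{\eta',\cov\eta}$, divide by its null space and complete. This gives a Hilbert space $H$ and a bounded map $J\colon\Up\to H$ with dense range, so $H$ is separable. Take an orthonormal basis $(e_i)$, padded with zeros if it is finite, and write $J^*e_i\in U$ as $\lambda_i^{1/2}\phi_i$. Then~\eqref{eq:cov} is Parseval's identity.

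For any representation~\eqref{eq:cov} we have $\sigma_0(\eta)^2=\pair{\eta,\cov\eta}\leq\norm{\cov}\norm{\eta}^2$. Hence $\sigma_m(\eta)$ decreases to zero for each $\eta$, and $\sum_j\beta_j\sigma_m(\eta_j)\to0$ by dominated convergence. These two limits are all that the preceding convergence proofs require.
\end{proof}

\section{Relevant spaces}\label{sec:spaces}
We now revisit the two main applications in~\cite{KLS}.

\subsection{Sampling white noise}
Let $\Omega\subset\R^n$ be compact, let $\Up=C(\Omega)$, and let $U=\M(\Omega)$ be the space of finite signed Radon measures.

\begin{example}
For a finite positive Borel measure $\mu$ on $\Omega$, the operator $\cov f:=f\mu$ is symmetric and positive semidefinite, with norm at most $\mu(\Omega)$. Proposition~\ref{prop:bounded} gives a Gaussian random element of the completion $\M(\Omega)_*$ with
\[
\E\,\Theta(f)\Theta(g)=\int_\Omega fg\,\mathrm d\mu,\qquad f,g\in C(\Omega).
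\]
This is white noise with intensity $\mu$.

Theorem~\ref{thm:main} alone would not suffice here because, contrary to~\cite[Ex.~4.3]{KLS}, $\cov$ need not be nuclear. For Lebesgue measure on $[0,1]$ and $f_k(x)=\cos(2\pi kx)$, $k\geq1$, we have $\norm{\cov f_k-\cov f_l}\geq\int_0^1(f_k-f_l)f_k\,\mathrm dx=1/2$ whenever $k\neq l$. So $\cov$ is not even compact.
\end{example}

\subsection{Sampling H\"older functions}
Let $X=[0,1]^n$, and let $\Lip(X^\gamma)$ be the Banach space of $\gamma$-H\"older functions on $X$. Its norm is the larger of the supremum norm and the H\"older constant. To reach this norm we raise~\eqref{eq:lindley} to a higher power and add the dyadic chaining familiar from the Kolmogorov--Chentsov theorem.

\begin{lemma}\label{lem:p}
In Lemma~\ref{lem:max}, suppose that the $Z_i$ are Gaussian. Then $\E M^p\leq\kappa_p(\sum_i\E Z_i^2)^{p/2}$ for every even integer $p\geq2$, where $\kappa_p:=\E\xi_1^p$.
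\end{lemma}
\begin{proof}
We show $\E M_N^p\leq\E(Z_1+\dots+Z_N)^p$ for all even $p$ by induction on $N$. Put $S':=Z_2+\dots+Z_N$. The odd moments of $Z_1$ vanish, so~\eqref{eq:lindley} gives
\[
\E M_N^p\leq\sum_{q\text{ even}}\binom pq\E Z_1^{p-q}\,\E(M')^q
\leq\sum_{q\text{ even}}\binom pq\E Z_1^{p-q}\,\E(S')^q=\E(Z_1+S')^p.
\]
The right-hand side equals $\kappa_p(\sum_{i\leq N}\E Z_i^2)^{p/2}$. Now let $N\to\infty$.
\end{proof}

\begin{proposition}\label{prop:holder}
Let $0<\gamma<\alpha\leq1$. Let $c$ be a symmetric positive semidefinite kernel on $X$ such that, for some $K>0$,
\begin{equation}\label{eq:incr}
c(x,x)-2c(x,x')+c(x',x')\leq K^2\norm{x-x'}^{2\alpha},\qquad x,x'\in X.
\end{equation}
Then there are functions $\psi_i$ with $c(x,x')=\sum_i\psi_i(x)\psi_i(x')$ for all $x,x'\in X$. For any such functions, $\sum_i\xi_i\psi_i$ converges in $\Lip(X^\gamma)$ almost surely, and its sum is a centred Gaussian process with covariance $c$.
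\end{proposition}
\begin{proof}
To find the $\psi_i$, apply the construction of Proposition~\ref{prop:bounded} to the form defined by $c$ on the span of the Dirac measures $\delta_x$, and set $\psi_i(x):=(J\delta_x,e_i)_H$. Here $H$ is separable because $x\mapsto J\delta_x$ is continuous by~\eqref{eq:incr}. In any expansion of $c$, the left-hand side of~\eqref{eq:incr} equals $\sum_i(\psi_i(x)-\psi_i(x'))^2$, so each $\psi_i$ lies in $\Lip(X^\gamma)$.

Let $\mathcal E$ consist of $\delta_0$ and, for each level $r\geq0$, the functionals $2^{r\gamma}(\delta_y-\delta_{y'})$ with $y,y'\in X\cap2^{-r}\mathbb Z^n$ and $\norm{y-y'}_\infty\leq2^{-r}$. For continuous $f$, put $A(f):=\sup_{\eta\in\mathcal E}|\pair{\eta,f}|$. Given $x\neq x'$, choose $s\geq0$ with $2^{-s-1}<\norm{x-x'}_\infty\leq2^{-s}$. Let $x_r,x_r'$ be obtained by rounding all coordinates of $x,x'$ down to multiples of $2^{-r}$. The pair $(x_s,x_s')$ occurs at level $s$, and the pairs $(x_r,x_{r-1})$ and $(x_r',x_{r-1}')$ occur at level $r$. Telescoping gives
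\[
|f(x)-f(x')|\leq2A(f)\sum_{r\geq s}2^{-r\gamma}\leq\frac{2^{1+\gamma}}{1-2^{-\gamma}}\,A(f)\,\norm{x-x'}^\gamma.
\]
Since also $|f(0)|\leq A(f)$, the norm of $f$ in $\Lip(X^\gamma)$ is at most a constant times $A(f)$.

Define $\theta_k$, $h_m$ and $\sigma_m$ by~\eqref{eq:sums} and~\eqref{eq:h}, with $\psi_i$ in place of $\lambda_i^{1/2}\phi_i$. Fix an even $p>n/(\alpha-\gamma)$. Level $r$ contains at most $6^n2^{rn}$ functionals, each with $\sigma_0(\eta)\leq Kn^{\alpha/2}2^{-r(\alpha-\gamma)}$. Hence $\sum_{\eta\in\mathcal E}\sigma_0(\eta)^p<\infty$. By Lemma~\ref{lem:p} and dominated convergence,
\[
\E\sup_{k,l\geq m}A(\theta_k-\theta_l)^p
\leq\sum_{\eta\in\mathcal E}\E\big(h_m(\eta)+h_m(-\eta)\big)^p
\leq2^p\kappa_p\sum_{\eta\in\mathcal E}\sigma_m(\eta)^p\longrightarrow0.
\]
As in Theorem~\ref{thm:main}, $(\theta_k)$ is almost surely Cauchy, now in $\Lip(X^\gamma)$. The law of the limit is identified as in Proposition~\ref{prop:law}.
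\end{proof}

\begin{example}[Exponential kernels]
For $0<\alpha\leq1$, the kernel $c_\alpha(x,x')=\exp(-\norm{x-x'}^{2\alpha}/2)$ is positive semidefinite on $\R^n$ by a theorem of Schoenberg~\cite[Cor.~3]{Sch}. It satisfies~\eqref{eq:incr} with $K=1$, because $2(1-e^{-t/2})\leq t$. The samples constructed above are therefore almost surely $\gamma$-H\"older on $X$ for every $0<\gamma<\alpha$.
\end{example}

\section{Outlook}\label{sec:outlook}
We close with comments on two directions raised in~\cite{KLS}.

\paragraph{Second preduals.}
One cannot replace $U_*$ by $U$ in Theorem~\ref{thm:main}, even if $U$ has a second predual. The standard example showing that $c_0$ does not have type $2$ applies. Let $I$ be the disjoint union of the sets $Q_r=\{-1,1\}^{4^r}$, $r\geq1$. Take $U=\ell^\infty(I)=c_0(I)^{**}$, with $(\eta_j)$ dense in the unit sphere of $\ell^1(I)$. For $1\leq i\leq4^r$, let $\phi_{r,i}$ be the $i$-th coordinate function on $Q_r$, extended by zero, and let $\lambda_{r,i}=8^{-r}$. These weights sum to one. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely
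\[
\max_{z\in Q_r}\Theta(\delta_z)=8^{-r/2}\sum_{i\leq4^r}|\xi_{r,i}|\geq2^{r/2-1}\qquad\text{for all large }r.
\]
Since $\E\,\Theta(\eta)^2\leq\norm{\eta}^2$, each $\delta_z$ is the limit of a sequence chosen from the $\eta_j$ along which $\Theta(\eta_j)\to\Theta(\delta_z)$ almost surely. Outside a null set, $\theta\in U$ would thus force $\theta(z)=\Theta(\delta_z)$ for all $z\in I$, and these values are unbounded. Hence $\theta\notin U$ almost surely.

\paragraph{Other distributions.}
The proof of Theorem~\ref{thm:main} uses only that the $\xi_i$ are independent and centred, with variance at most one. The theorem and its error bound therefore hold for all such coefficients. Coefficients without a second moment, as in Cauchy random fields, are not covered. It would be interesting to know whether replacing the square in Lemma~\ref{lem:max} by another function treats them equally briefly.

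\end{document}
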